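# A Cube-Root Threshold for the "Law of One Price" in Random Assignment Games on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassidim and Romm showed that in a random assignment game with bounded i.i.d. productivities, all workers earn nearly the same salary. We determine how far this law extends when hiring is local. We place $L$ towns of $2m$ firms along a road, with equally many workers in total, and let each firm hire only from the two districts next to its town. Productivities are i.i.d. with a density on $[0,1]$ bounded away from zero and infinity, and $L$ is at most polynomial in $m$. With high probability the core salaries are, up to a vanishing error, exactly the $[0,1]$-valued functions of location whose slope is at most a deterministic $\sigma=\Theta(1/m^2)$. Hence in such a market with $n$ workers, the law of one price holds throughout the core if and only if $m/n^{1/3}\to\infty$. The same threshold limits the effect of competition: one extra worker at the end of the road holds salaries down for $\Theta(m^2)$ towns, and no further.

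## 1 Introduction

The "law of one price" is usually explained by arbitrage. Two workers need not compete for the same job to be paid alike, as long as a chain of employers and other workers connects them. This paper asks how long that chain can be.

Hassidim and Romm (2014) proved an approximate law of one price for assignment games in which every firm can hire every worker. If productivities are i.i.d. with a continuous positive density on $[0,1]$, then with high probability all salaries in any core allocation lie within $O(\log^2 n/n)$ of each other. In particular, a single surplus worker drives all salaries to nearly zero. Their proof uses only the expansion of the graph of highly productive pairs, so one may hope that it extends to any market in which everyone has many potential partners.

We construct a simple market in which it does not, and find the point at which it breaks down. Towns of $2m$ firms alternate along a road with districts of $2m$ workers, and a worker can commute to the town on either side. Supply equals demand along the whole road, and no town has better technology than another. The expansion argument shows that salaries change by roughly $1/m$ at most from one district to the next, which gives a law of one price over about $m$ towns.

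Our main result is that the true rate is $\sigma=\Theta(1/m^2)$ per town, provided that the density is bounded above and below and the road has polynomial length. Up to a vanishing error, no core allocation has a steeper salary gradient, and every salary profile in $[0,1]$ that respects this slope occurs in the core. The law therefore survives on much longer roads than expansion alone suggests, but it fails once there are of order $m^2$ towns. On roads much longer than that, the long side of an unbalanced market can receive almost the entire surplus.

The slope $\sigma$ is smaller, by a factor of about $m$, than the random salary differences within a district, so we do not try to obtain it by adding up local estimates. Instead we write the cost of relocating one worker exactly as a weighted count of two-component forests. This count behaves like the resistance of an electrical network, and the towns act as resistors in series.

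Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states and proves the main theorem. Section 5 derives its consequences for balanced and unbalanced markets, and Section 6 lists open questions.

## 2 Related Work

The core of the assignment game was characterized by Shapley and Shubik (1971). The closest paper to ours is Hassidim and Romm (2014), and the first half of Claim 2 is a local version of their expansion argument. A later version of their paper (Hassidim and Romm, 2015) allows for differences in quality, including complementarities. Kanoria, Saban and Sethuraman (2018) prove core convergence when productivities depend on a fixed number of types. In our market the number of locations grows, and this is what produces a large core.

For markets without transfers, Ashlagi, Kanoria and Leshno (2017) showed that a slight imbalance collapses the core. Kanoria, Min and Qian (2021) found that on a random graph the short side's advantage appears at degree $\log^2 n$. Rheingans-Yoo (2024) showed that localized preferences can sustain a large core. The qualitative idea that locality weakens competition is thus not new. To our knowledge, neither the threshold nor the shape of the core was known for a local market with transfers.

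Our tools come from the random assignment problem. Frieze and Sorkin (2007) bound alternating paths and dual variables on the complete graph. Caracciolo, Sicuro and Sportiello (2026) study the spanning tree formed by optimal assignments when one side has an extra vertex, and conjecture a connection to uniform spanning trees in the planar Euclidean model. Mordant (2026) derives the exact density of a shortest-path dual solution on the complete graph and uses it to prove a central limit theorem. Claim 3 is the same change of variables, with up to two roots.

The lower bound is modeled on Kirchhoff's forest formula and the Nash-Williams inequality (see Lyons and Peres, 2016). Lyons, Pemantle and Peres (1999) used resistance to bound shortest paths with independent lengths. These results do not apply directly here, because our path lengths depend on the optimal matching and our forests must use every firm exactly once.

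## 3 Model and Notation

The market $M$ has **towns** $F_1,\dots,F_L$ and **districts** $W_0,\dots,W_L$. Each town has $2m$ firms. The two end districts have $m$ workers each and the others have $2m$, so each side has $n=2mL$ agents. Write $N_k=W_{k-1}\cup W_k$. A firm $f\in F_k$ and a worker $w$ are **compatible** if $w\in N_k$.

The productivities $\alpha_{fw}$ of compatible pairs are i.i.d. with cdf $G$, supported on $[0,1]$, whose density satisfies $0<g_0\le g\le g_1$ there. All other productivities are $0$. The case $L=1$ is the balanced market of Hassidim and Romm.

By Shapley and Shubik (1971), profits $u$ and salaries $v$ are core payoffs exactly when they are nonnegative, satisfy $u_f+v_w\ge\alpha_{fw}$ for all pairs, and sum to the value of some matching. That matching is then optimal, and $u_f+v_w=\alpha_{fw}$ on every optimal matching.

We fix $G$ and an integer $D\ge2$, assume $L\le m^D$, and let $m\to\infty$. The letters $c$ and $C$ denote positive constants that depend only on $G$ and may change from line to line. A quantity is **negligible** if it is $O(m^{-A})$ for every fixed $A$. An event holds **with overwhelming probability** (wop) if its complement has negligible probability. We freely intersect polynomially many such events. Set
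$$\epsilon=\frac{\log^4 m}{m}.$$

The proof compares slightly different markets. A **road market** is defined like $M$, with $\ell\le m^D$ towns, except that:

- the end districts may have any sizes in $[3m/4,\,5m/4]$;
- one town may have $2m+1$ firms;
- the sets $F$ and $W$ of all firms and workers satisfy $|W|-|F|\in\{0,1,2\}$.

An **assignment** $\mu$ gives every firm a distinct compatible worker. Counting from the left end shows that for every set $R$ of $|W|-|F|$ workers, some assignment leaves exactly $R$ unemployed. It also shows that in every assignment, *each town employs at least $m/2$ workers from each of its two districts.*

Let $V(R)$ be the largest value of an assignment that leaves $R$ unemployed. A vector $y\in\mathbb R^W$ **supports** $\mu$ if, for every $f$, the worker $\mu(f)$ maximizes $\alpha_{fw}-y_w$ over compatible $w$. In that case $\mu$ is optimal for its unemployed set $R$, and
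$$V(R)=\sum_f\max_{w}(\alpha_{fw}-y_w)+\sum_{w\notin R}y_w, \tag{1}$$
where the maximum is again over compatible workers.

## 4 The range of the law of one price

Given $\sigma>0$, a **profile** is a function $h:\{0,\dots,L\}\to[0,1]$ with $|h(k)-h(k-1)|\le\sigma$ for all $k$. A salary vector $v$ is **close** to $h$ if $|v_w-h(k)|\le m^{-1/20}$ for all $k$ and all $w\in W_k$. We have not tried to optimize this error.

**Theorem 1.** *There is a number $\sigma$, depending only on $m$ and $G$, with*
$$\frac{1-o(1)}{8g_1m^2}\le\sigma\le\frac{C}{m^2},$$
*such that for $L\le m^D$, with overwhelming probability:*

1. *the salaries in every core allocation of $M$ are close to some profile, and*
2. *every profile is close to the salaries in some core allocation of $M$.*

Claim 2 controls salaries locally. Claims 3–6 compute the expected cost of moving a worker along the road. Claims 7 and 8 turn this expectation into a statement about typical markets.

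Let $r=\lceil m/10\rceil$. For $y\in\mathbb R^W$, let $\theta_j^-$ and $\theta_j^+$ be the $r$-th lowest and $r$-th highest entries of $y$ on $W_j$, and let $\tau_k=\max\{\theta^+_{k-1},\theta^+_k\}$. Call $y$ **regular** if for every town $k$,
$$|y_w-y_{w'}|\le\epsilon\quad(w,w'\in N_k),\qquad\text{and}\qquad\sum_{w\in N_k}(\tau_k-y_w)_+\le C_0, \tag{2}$$
where $C_0$ is a sufficiently large constant depending on $G$.

**Claim 2.** *In a road market the following holds wop. If every worker is employed in some assignment supported by $y$, then $y$ is regular, and all pairs in the assignments it supports have productivity at least $1-2\epsilon$.*

*Proof.* Let $\rho=\log^2m/m$, and call a compatible pair strong if $\alpha_{fw}\ge1-\rho$. Consider the graph of strong pairs between a town and an adjacent district. Wop, every nonempty set $A$ on one side has at least $\min\{10|A|,\,s-m/10\}$ neighbors, where $s$ is the size of the other side. Indeed, the probability of a failure with $|A|=i$ is at most $(3m)^{11i}e^{-g_0\rho im/10}$, and the sum over $i\ge1$ is negligible.

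Let $y$ support $\mu$. If $(f,z)$ is strong, then $y_{\mu(f)}\le y_z+\rho$. Fix $w,w'\in N_k$, with $w$ employed and living in $W_j$.

Suppose that $i\geq 1$ employed workers of $W_j$ have $y\ge\theta$. At least half of them work in one town, so at least $\min\{5i,|W_j|-m/10\}-2$ employed workers of $W_j$ have $y\ge\theta-\rho$. Starting from $w$ and iterating, all but $m/10+2$ workers of $W_j$ have $y\ge y_w-C\rho\log m$.

Now suppose that $i\geq 1$ workers of $N_k$ have $y\le\theta$. At least half of them live in one district, so at least $\min\{5i,|F_k|-m/10\}$ employees of town $k$ have $y\le\theta+\rho$. Starting from $w'$ and iterating, all but $m/10$ employees of town $k$ have $y\le y_{w'}+C\rho\log m$.

Town $k$ employs at least $m/2$ workers of $W_j$, so some worker satisfies both bounds. Hence $y_w\le y_{w'}+\epsilon$. Every worker is employed in some supported assignment, so the first part of (2) follows. Since every firm has a strong partner, we also get $\alpha_{f\mu(f)}\ge1-\rho-\epsilon\ge1-2\epsilon$.

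For the second part of (2), fix $A\subseteq F_k$ with $|A|\ge m/30$. The variables $\min_{f\in A}(1-\alpha_{fw})$, for $w\in N_k$, are independent and are dominated by exponentials of mean $30/(g_0m)$. Their sum exceeds $C$ with probability at most $2^{4m}e^{-Cg_0m/60}$. For large $C$, a union bound shows that wop the sum is at most $C$ for all such $A$.

If $y_{\mu(f)}\ge\theta$, then $\theta-y_w\le1-\alpha_{fw}$ for every compatible $w$. So whenever at least $m/30$ employees of town $k$ have $y\ge\theta$,
$$\sum_{w\in N_k}(\theta-y_w)_+\le C.$$
This applies with $\theta=\theta_j^-$ to each town adjacent to $W_j$. It applies with $\theta=\theta_j^+$ to at least one of them, which gives $r(\theta_j^+-\theta_j^-)\le C$. Replacing $\theta_j^-$ by $\theta_j^+$ therefore increases the sum for either town by at most $4mC/r\le40C$. ∎

Next we describe salaries through the firms that are indifferent between two workers. A **forest** $T$ gives each firm $f$ an unordered pair $T_f$ of compatible workers, so that these edges form an acyclic graph on $W$ with no repeated edge. It has $|W|-|F|$ components.

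The pair $(T,y)$ is **tight** if, for every $f$, both members of $T_f$ maximize $\alpha_{fw}-y_w$ over compatible $w$. Given a tight pair, choose a root in each component and give each firm the endpoint farther from the root. This assignment is supported by $y$ and leaves the roots unemployed. In particular, Claim 2 applies to $y$ whenever no component is a single worker.

For distinct $w,w'\in N_k$, define
$$c_k(w,w')=\int g(u+y_w)\,g(u+y_{w'})\prod_{z\in N_k\setminus\{w,w'\}}G(u+y_z)\,du,$$
and give a forest the weight $\omega_y(T)=\prod_k\prod_{f\in F_k}c_k(T_f)$.

**Claim 3.** *In a road market, let $R$ be a set of $|W|-|F|\ge1$ workers, and fix the values of $y$ on $R$. Almost surely there is exactly one tight pair $(T,y)$ with these values in which each component contains a member of $R$. Its law has density $\omega_y(T)$ with respect to counting measure on such forests and Lebesgue measure on $\mathbb R^{W\setminus R}$.*

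*Proof.* Let $\mu$ be the optimal assignment leaving $R$ unemployed, which is almost surely unique. From each employed worker $w=\mu(f)$, draw an arc of length $\alpha_{fw}-\alpha_{fw'}$ to every other worker $w'$ compatible with $f$. Every cycle has positive length, because $\mu$ is uniquely optimal. Every root is reachable from every employed worker, because each town employs workers in both of its districts. Writing $d$ for shortest-path distance, set
$$y_w=\min_{z\in R}\{y_z+d(w,z)\}\qquad(w\notin R). \tag{3}$$
The minimizing paths are almost surely unique, and their first arcs form a forest that is tight with $y$.

Conversely, any tight pair as in the statement induces $\mu$, by (1). Along any path, $y$ drops by at most the length of the path, with equality along $T$. So the pair is the one just constructed.

For fixed $T$, change variables from the $2|F|$ productivities $\alpha_{fw}=u_f+y_w$, where $w\in T_f$, to $(u,y_{W\setminus R})$. When the agents are ordered outward from the roots, this map is triangular with determinant $\pm1$. The remaining conditions for tightness are $\alpha_{fz}\le u_f+y_z$ for the other compatible pairs. Integrating over these productivities and over $u$ gives $\omega_y(T)$. ∎

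Let $\phi_\ell(t)$ be the expected value of the optimal assignment in the road market with $\ell$ towns of $2m$ firms and end districts of sizes $m+t$ and $m-t$. Increasing $t$ by one moves a worker from the right end to the left end. By reflection, $\phi_\ell$ is even. The central quantity is
$$\kappa_\ell(t)=2\phi_\ell(t)-\phi_\ell(t-1)-\phi_\ell(t+1),\qquad |t|\le m/5.$$

For Claims 4–6, consider the market with $\ell$ towns of $2m$ firms, $|W_0|=m+t+1$ and $|W_\ell|=m-t+1$. It has two surplus workers. Fix distinct $a,a'\in W_0$ and distinct $b,b'\in W_\ell$. With $e_w$ denoting a unit vector, set
$$\xi=e_a-e_b,\qquad \xi'=e_{a'}-e_{b'}.$$
For vectors $\zeta,\zeta'\in\mathbb R^W$ whose entries sum to zero, define
$$Q(\zeta,\zeta')=\sum_T\omega_y(T)\,\zeta(S_T)\,\zeta'(S_T).$$
Here $S_T$ is either component of $T$, and $\zeta(S)=\sum_{w\in S}\zeta_w$. For each $y$ this is a positive semidefinite form. We write $Q(\zeta)=Q(\zeta,\zeta)$.

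Adding a firm to town $k$ gives a road market with one surplus worker, whose forests are spanning trees. Let $Z_k(y)$ be their total weight. Deleting the edge of the added firm shows that
$$Z_k=\sum_{\{w,w'\}\subseteq N_k}c_k(w,w')\,Q(e_w-e_{w'}). \tag{4}$$

All these quantities are unchanged when a constant is added to $y$. We integrate over $y$ modulo constants by fixing one coordinate at zero, and the measure does not depend on which coordinate is fixed. Let $\mathcal Y$ be the set of regular vectors. By Claim 3, $Z_k$ is a probability density. For each fixed value of $y_w-y_{w'}$, so is $Q(e_w-e_{w'})$. Together with Claim 2 and (2), this gives
$$1-\text{negligible}\le\int_{\mathcal Y}Z_k\,dy\le1,\qquad\int_{\mathcal Y}Q(e_w-e_{w'})\,dy\le2\epsilon\quad(w,w'\in N_k). \tag{5}$$

**Claim 4.** *Up to a negligible error, $\kappa_\ell(t)=\int_{\mathcal Y}Q(\xi,\xi')\,dy$.*

*Proof.* Apply Claim 3 with $R=\{a,b\}$, $y_a=0$ and $y_b=s$. Let $S$ be the component of $a$.

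For $w\notin R$, an assignment leaving $\{w,b\}$ unemployed differs from $\mu$ by a path from $w$ to $a$ and some disjoint cycles. Hence $d(w,a)=V(\{a,b\})-V(\{w,b\})$, and similarly for $d(w,b)$. By (3), apart from ties, $w\in S$ exactly when $s>V(\{w,a\})-V(\{w,b\})$. Therefore
$$\int_{-\infty}^{\infty}\xi'(S)\,ds=V(\{a,b'\})+V(\{a',b\})-V(\{a,a'\})-V(\{b,b'\}),$$
and $\int|\xi'(S)|\,ds\le2|F|$. The right side has expectation $\kappa_\ell(t)$.

When $\xi'(S)\ne0$, both components contain at least two workers. By Claim 2, wop all such values of $s$ give a regular $y$. Restricting the integral to regular $y$ thus changes its expectation negligibly. By Claim 3 and Fubini's theorem, the restricted expectation is $\int_{\mathcal Y}Q(\xi,\xi')\,dy$. ∎

We can now prove the lower bound. The point is that different towns give exactly orthogonal directions for $Q$.

**Claim 5.** $\displaystyle\kappa_\ell(t)\ge\frac{\ell}{2m(2m+1)g_1}-3\epsilon.$

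*Proof.* Fix $y$. Let $W_{<k}=W_0\cup\dots\cup W_{k-1}$, and define
$$\eta_k=\sum_{w\in W_{k-1},\,w'\in W_k}c_k(w,w')(e_w-e_{w'}),\qquad \gamma_k=\sum_{w\in W_{k-1},\,w'\in W_k}c_k(w,w').$$
We first show that every zero-sum $\zeta$ satisfies
$$Q(\zeta,\eta_k)=\frac{Z_k}{2m+1}\,\zeta(W_{<k}). \tag{6}$$

By linearity we may take $\zeta=e_z-e_{z'}$. The left side is a sum over forests $T$ and pairs $(w,w')$. A term vanishes unless $T$ separates $z$ from $z'$ and $w$ from $w'$. In that case, giving the edge $\{w,w'\}$ to the added firm of town $k$ produces a spanning tree whose path from $z$ to $z'$ uses this edge. The term equals the weight of that tree, with a plus sign if the path uses the edge to leave $W_{<k}$ and a minus sign if it uses it to enter. Every such tree arises exactly once.

All $2m+1$ firms of town $k$ have the same weights $c_k$, so we get the same signed sum with any of them in place of the added firm. Only their edges can join $W_{<k}$ to its complement. Adding the $2m+1$ sums therefore counts each spanning tree with the net number of times that its path leaves $W_{<k}$. This number is $\zeta(W_{<k})$, which proves (6).

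Now $\eta_j(W_{<k})$ equals $\gamma_k$ if $j=k$ and $0$ otherwise. So by (6) the vectors $\eta_k$ are orthogonal under $Q$, and $Q(\eta_k)=\gamma_kZ_k/(2m+1)$.

Let $p_j$ be the density of $\max_{w\in W_j}(\alpha_{fw}-y_w)$ for a firm $f$ adjacent to $W_j$. Then $p_j\le2mg_1$, and so
$$\gamma_k=\int p_{k-1}(u)\,p_k(u)\,du\le2mg_1.$$
Put $\lambda=1/(2mg_1)$ and $\bar\xi=(\xi+\xi')/2$. Since $\bar\xi(W_{<k})=1$ for every town $k$, expanding $Q(\bar\xi-\lambda\sum_k\eta_k)\ge0$ gives
$$Q(\bar\xi)\ge\sum_{k=1}^\ell\frac{Z_k}{2m+1}\,(2\lambda-\lambda^2\gamma_k)\ge\frac{\lambda}{2m+1}\sum_{k=1}^\ell Z_k.$$
Finally,
$$Q(\xi,\xi')=Q(\bar\xi)-\tfrac14Q(\xi-\xi')\ge Q(\bar\xi)-\tfrac12Q(e_a-e_{a'})-\tfrac12Q(e_b-e_{b'}).$$
Integrating over $\mathcal Y$ and using (5) and Claim 4 completes the proof. ∎

The matching upper bound uses the forest formula for absorption probabilities (Freidlin and Wentzell, 1984, Chapter 6, §3). Consider a finite Markov chain whose set $R$ of absorbing states is reachable from every state. Weight each spanning forest directed toward $R$ by the product of its transition probabilities. Then the probability of absorption at $z$, starting from $w$, is the weighted fraction of forests in which $w$ is attached to $z$.

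**Claim 6.** $|\kappa_\ell(t)|\le C(\ell/m^2+\epsilon^2)$.

*Proof.* Fix a regular $y$. Let $B_j$ consist of the workers of $W_j$, other than $a,a',b,b'$, with $\theta_j^-\le y_w\le\theta_j^+$. It omits at most $2r$ workers of $W_j$, so in any assignment each adjacent town employs at least $m/4$ of its members. By (2),
$$0\le\tau_k-y_z\le C_0/r\qquad(z\in B_{k-1}\cup B_k). \tag{7}$$

*Step 1: the edge weights.* Fix a town $k$ and let $P(x)=\prod_{z\in N_k}G(1-x+y_z)$. For $w\in N_k$, let $x_w=\max\{y_w,\tau_k\}$ and $q_w=P(x_w)>0$. For distinct $w,z\in N_k$ we show that:

- (i) $q_w\ge c$ if $y_w\le\tau_k$;
- (ii) $c_k(w,z)\ge cq_w/m$ if $y_z\le\tau_k$;
- (iii) $c_k(w,z)\le Cq_w\big(1/m+(\tau_k-y_z)_+\big)$.

For (i), both parts of (2) give $P(\tau_k)\ge\prod_z\big(1-g_1(\tau_k-y_z)_+\big)\ge e^{-2g_1C_0}$.

For (ii) and (iii), substitute $u=1-x$ in the definition of $c_k(w,z)$, and note that every factor of $P(x_w)$ is at least $1/2$. In case (ii), for $x\in[x_w,x_w+1/m]$ both densities are at least $g_0$. The remaining product is at least $P(x)\ge q_w(1-2g_1/m)^{4m}$. This gives (ii).

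For (iii), the integrand vanishes below $\max\{y_w,y_z\}$. The range $x<x_w$ therefore contributes only if $y_w<\tau_k$, and then at most $g_1^2(\tau_k-y_z)_+$, which suffices by (i). At $x=x_w$ the product omitting $w$ and $z$ is at most $4q_w$. At least $m/2$ of its factors belong to workers with $y\le\tau_k$, and $(\log G)'\ge g_0$ almost everywhere on $(0,1)$. So at $x=x_w+s$ the product is at most $4q_we^{-g_0ms/2}$. Integrating over $s\geq 0$ gives (iii).

*Step 2: a random walk.* Let $z,z'\in N_k\setminus\{a',b'\}$ be distinct. Set $\beta=1/m$ if both lie in $B_{k-1}\cup B_k$, and $\beta=\epsilon$ otherwise. We show that
$$|Q(e_z-e_{z'},\xi')|\le C\beta\,Q(e_z-e_{z'}). \tag{8}$$

Root the forests that separate $z$ from $z'$ at these two workers, and group them by the assignment $\mu$ they induce. Given $\mu$, define a Markov chain on $W$ with absorbing states $z$ and $z'$. A worker $w$ employed in town $j$ moves to $w'\in N_j\setminus\{w\}$ with weight $c_j(w,w')$, and stays put with weight $q_w/m$, where $q_w$ is computed for town $j$.

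By (ii), (iii) and (2), the total weight at $w$ lies between $cq_w$ and $Cq_w$. Using also (7), the chain moves to any given member of $B_{j-1}\cup B_j$ with probability between $c/m$ and $C/m$. It moves to any given worker with probability at most $C\epsilon$. In particular, each step is absorbed with probability at most $C\beta$. All edge weights are positive for regular $y$, so the roots are reachable.

Let $H(w)$ be the probability of absorption at $z$. The forests inducing $\mu$ correspond to the rooted forests of this chain, with proportional weights. By the forest formula, (8) follows if $|H(a')-H(b')|\le C\beta$ for every $\mu$.

Let $\Omega$ be the maximum minus the minimum of $H$ over non-roots. Let $U$ be the set of non-roots in $W_{k-2}\cup\dots\cup W_{k+1}$, ignoring districts that do not exist. The chain must visit $U$ before it is absorbed, so both extremes are attained on $U$.

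From any state of $U$, with probability at least $c$ the chain is at an employee of town $k$ after two steps. To see this, move first within the current district $W_i$ to a member of $B_i$ employed by the adjacent town nearest to $k$. Then move to a member of $B_{k-1}\cup B_k$ employed by town $k$. After a third step, the chain is at each given member of $B_k$ with probability at least $c/m$.

Thus the three-step distributions from any two states of $U$ share mass at least $c$, and each puts mass at most $C\beta$ on the roots. It follows that $\Omega\le(1-c)\Omega+C\beta$, which proves (8).

*Step 3: summing along the road.* Let $\nu_j$ be the uniform probability vector on $B_j$, and write
$$\xi=(e_a-\nu_0)+\sum_{k=1}^\ell(\nu_{k-1}-\nu_k)+(\nu_\ell-e_b).$$
By (i) and (ii), $c_k\ge c/m$ on $B_{k-1}\times B_k$. So (8) and (4) give
$$|Q(\nu_{k-1}-\nu_k,\xi')|\le\frac C{m^3}\sum_{z\in B_{k-1},\,z'\in B_k}Q(e_z-e_{z'})\le\frac{CZ_k}{m^2}.$$
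Similarly,
$$|Q(e_a-\nu_0,\xi')|\le\frac{C\epsilon}m\sum_{z\in W_0\setminus\{a\}}Q(e_a-e_z),$$
and the same holds at the right end. Integrating over $\mathcal Y$ and using (5) and Claim 4 completes the proof. ∎

We now compare different stretches of one road. Draw all productivities on a road with $m^D$ towns in which every district has $2m$ numbered workers. For an interval $I$ of towns, let $M_I^t$ be the market consisting of these towns, the districts between them, the first $m+t$ workers of the district at the left end, and the first $m-t$ workers of the district at the right end. Thus $M=M^0_{[1,L]}$. In any assignment of $M_I^t$, every town hires exactly $m+t$ workers from its left.

Let $V_I^t$ be the optimal assignment value of $M_I^t$. Let $\Delta_Iy$ be the value of $y$ at the first worker of the right end district of $I$, minus its value at the first worker of the left end district. This quantity is additive over adjacent intervals.

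**Claim 7.** *Wop the following holds for all intervals $I\subseteq J\cap J'$ and all $-m/5\le s<t\le m/5$. If $y$ supports an assignment $\mu$ of $M_J^s$ and $y'$ supports an assignment $\mu'$ of $M_{J'}^t$, then $\Delta_Iy\le\Delta_Iy'+C\epsilon$.*

*Proof.* Both vectors are regular by Claim 2, which settles the case $|I|\le2$. Otherwise, remove the first and last towns of $I$. For each firm $f$ of the remaining stretch, draw an arc from $\mu'(f)$ to $\mu(f)$. Adding the two support inequalities of $f$ shows that $y'-y$ does not decrease along this arc.

All in-degrees and out-degrees are at most one, and both equal one in the interior districts of the stretch. Its leftmost district has total out-degree $m+t$ and total in-degree $m+s$. So some directed path runs from its leftmost district to its rightmost one. Comparing $y'-y$ at the two ends of this path and using regularity gives the claim. ∎

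For $|t|\le m/6$, add to $M_I^t$ the next worker at its left end. The resulting market has one surplus worker. Let $y_I^t$ be its tight vector from Claim 3, which is unique up to a constant. It supports the optimal assignments of both $M_I^t$ and $M_I^{t+1}$. By (1), the quantity
$$X_I^t=V_I^t-V_I^{t+1}$$
is the value of $y_I^t$ at the last worker on the right minus its value at the added worker. So $X_I^t=\Delta_Iy_I^t+O(\epsilon)$ wop.

Write $X_I=X_I^0$. Since each tight vector supports two consecutive values of $t$, Claim 7 gives, wop,
$$\Delta_Iy_J^0=X_I+O(\epsilon)\quad(I\subseteq J),\qquad X_I^s\le X_I^t+O(\epsilon)\quad(s\le t). \tag{9}$$

**Claim 8.** *Let $\sigma=\kappa_{m^2}(0)/(2m^2)$. Then $\sigma$ satisfies the bounds in Theorem 1, and wop $\big|X_I-\sigma|I|\big|\le m^{-1/17}$ for all $I$ with $|I|\le m^2$.*

*Proof.* The bounds on $\sigma$ follow from Claims 5 and 6.

Fix $p\ge2$, and let implied constants depend on $p$. We use the consequence of Burkholder's (1973) inequality that martingale differences $d_i$ satisfy
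$$\Big\|\sum_i d_i\Big\|_p\le C_p\Big(\sum_i\|d_i\|_p^2\Big)^{1/2}.$$
All variables below are polynomially bounded, so bounds that hold wop also hold in $L^p$, up to negligible errors. Let $K=\lceil m^{1/8}\rceil$.

*Short intervals.* Suppose $\ell=|I|\le K^2$. Resampling the productivities of one firm changes $V_I^t$ by at most $3\epsilon$ wop. Indeed, for a vector supporting the original optimum, the right side of (1) bounds the value of every assignment, and by Claim 2 resampling raises it by at most $3\epsilon$. The reverse bound is symmetric. Exposing the firms one at a time gives
$$\|V_I^t-\phi_\ell(t)\|_p=O(\epsilon\sqrt{m\ell})=O(\epsilon K^5).$$
Let $t_0=K^5$. Averaging the second part of (9) gives, wop,
$$\frac{V_I^{-t_0}-V_I^0}{t_0}-O(\epsilon)\le X_I\le\frac{V_I^0-V_I^{t_0}}{t_0}+O(\epsilon).$$
Since $\phi_\ell$ is even, Claim 6 gives
$$\frac{|\phi_\ell(0)-\phi_\ell(\pm t_0)|}{t_0}\le t_0\max_{|t|\le t_0}|\kappa_\ell(t)|=O(K^7/m^2)=O(\epsilon).$$
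Hence $\|X_I\|_p=O(\epsilon)$.

*Long intervals.* Let $s_j$ be the maximum of $\|X_I-\mathbb EX_I\|_p$ over $|I|\le\min\{K^j,m^2\}$. We have shown that $s_2=O(\epsilon)$.

Split an interval of length at most $K^{j+1}$ into at most $K$ intervals $I'$ of length at most $K^j$. By (9), $X_I=\sum_{I'}X_{I'}+O(K\epsilon)$ wop. The summands are independent, because they involve disjoint sets of firms. Therefore
$$s_{j+1}=O(\sqrt K\,s_j+K\epsilon),\qquad\text{and so}\qquad s_{16}=O(K^{15/2}\epsilon)=O(m^{-1/16}\log^4m).$$
Since $K^{16}\ge m^2$ and $p$ is arbitrary, Markov's inequality gives $|X_I-\mathbb EX_I|\le\frac12m^{-1/17}$ wop for all $|I|\le m^2$.

*The mean.* For $|I|=\ell$, evenness gives $\mathbb EX_I=\kappa_\ell(0)/2$. Let $\psi(\ell)=\mathbb EX_I-\sigma\ell$ and $\Psi=\max_{\ell\le m^2}|\psi(\ell)|$. Then $\psi(m^2)=0$, and by (9), $\psi$ is additive up to $O(\epsilon)$.

For $\ell\le m^2/2$, doubling gives $|\psi(\ell)|\le\Psi/2+O(\epsilon)$. For $m^2/2<\ell<m^2$, we have $|\psi(\ell)|\le|\psi(m^2-\ell)|+O(\epsilon)$. Hence $\Psi=O(\epsilon)$, and the claim follows. ∎

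*Proof of Theorem 1.* Let $\mu$ be the optimal assignment of $M$. Let $y^+=y^0_{[1,L]}$, and let $y^-$ be the corresponding vector when the extra worker is added at the right end. Both support $\mu$.

Cut any interval into pieces of length $m^2$ and a remainder, and apply (9), Claim 8 and their mirror images. Since $\sigma\ge c/m^2$, there is $\delta=Cm^{-1/17}$ such that wop, for all $w\in W_j$ and $w'\in W_k$,
$$\big|y^\pm_{w'}-y^\pm_w\mp\sigma(k-j)\big|\le\delta\,(1+\sigma|k-j|). \tag{10}$$
By Claim 7, every $y$ that supports $\mu$ has $\Delta_Iy\le X_I+O(\epsilon)$. In the same way, every such $y$ satisfies
$$|y_{w'}-y_w|\le\sigma|k-j|+\delta\,(1+\sigma|k-j|). \tag{11}$$

We first prove part 2. The vectors supporting $\mu$ are defined by upper bounds on differences of coordinates. They are therefore closed under adding constants and under coordinatewise maxima and minima. Choose $w_j\in W_j$ and let
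$$y^{(j)}=\max\{y^+-y^+_{w_j},\;y^--y^-_{w_j}\}.$$
By (10), on $W_k$ this vector is within $\delta(1+\sigma|k-j|)$ of $\sigma|k-j|$.

Given a profile, truncate it to $[3\delta,1-3\delta]$, call the result $h$, and put
$$v=\min_j\{h(j)+y^{(j)}\}.$$
This vector supports $\mu$. For $w\in W_k$, the choice $j=k$ gives $v_w\le h(k)+\delta$. For every $j$,
$$h(j)+y^{(j)}_w\ge h(j)+(1-\delta)|h(k)-h(j)|-\delta\ge h(k)-2\delta.$$
So $v$ is within $5\delta\le m^{-1/20}$ of the original profile, and $0\le v\le1-2\delta$.

By Claim 2, the profits $u_f=\alpha_{f\mu(f)}-v_{\mu(f)}$ are nonnegative. Compatible pairs do not block because $v$ supports $\mu$, and other pairs produce nothing. Hence $(\mu,u,v)$ is a core allocation.

For part 1, the allocation just constructed shows that $\mu$ is optimal among all matchings. So every core salary vector $v$ supports $\mu$ and satisfies (11). Its entries lie in $[0,1]$, and therefore
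$$|v_{w'}-v_w|\le\sigma|k-j|+2\delta\qquad(w\in W_j,\ w'\in W_k).$$
The function $h(k)=\min_{j}\min_{w\in W_j}\{v_w+\sigma|k-j|\}$ is then a profile within $2\delta$ of $v$. ∎

## 5 Applications

We keep the assumptions of Section 3. In particular, $m\to\infty$ and $L\le m^D$.

### 5.1 Balanced markets

Let $\Gamma$ be the largest difference between two workers' salaries in a single core allocation of $M$.

**Corollary 9.** *Wop, $\Gamma=\min\{1,\sigma L\}+O(m^{-1/20})$. Consequently, $\Gamma\to0$ in probability if and only if $m/n^{1/3}\to\infty$.*

*Proof.* The largest range of a profile is $\min\{1,\sigma L\}$, attained by $h(k)=\min\{1,\sigma k\}$. Apply Theorem 1, and note that $\sigma L=\Theta(n/m^3)$. ∎

Constant profiles are always available, so the random productivities do not force distant salaries apart. On a long road, the core contains both nearly equal salaries and nearly the largest possible gap, and competition does not select between them.

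### 5.2 Unbalanced markets

When all pairs are compatible, one surplus worker leaves every worker with almost nothing. On a road, her influence fades linearly with distance.

**Corollary 10.** *Add one worker to $W_0$. Wop, for every $k$ and every $w\in W_k$, the lowest core salary of $w$ is $O(m^{-1/20})$ and the highest is $\min\{1,\sigma k\}+O(m^{-1/20})$.*

*In particular, the workers' share of the surplus in the worker-optimal core allocation tends to $0$ in probability if and only if $m/n^{1/3}\to\infty$. It tends to $1$ if $m/n^{1/3}\to0$.*

*Proof.* Call the added worker $a$. The tight vector of this market is $y^+$. Normalize it to have minimum $0$, attained at a worker $z$. By (10) and regularity, $|y^+_w-\sigma k|\le C\delta(1+\sigma k)$ for $w\in W_k$.

Let $v$ be any core salary vector of $M$. Define $v'_a=y^+_a$ and $v'_w=\min\{v_w,y^+_w\}$ for $w\neq a$. Then $v'$ is nonnegative, supports $\mu$, and leaves every firm a nonnegative profit under $\mu$. By (1), these payoffs sum to $V(\{a\})+y^+_a=V(\{z\})$, which is the value of a matching. They are therefore core payoffs of the enlarged market.

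Taking $v$ close to the constant profiles $0$ and $1$ gives core salaries within $O(m^{-1/20})$ of $0$ and of $\min\{1,\sigma k\}$, respectively.

Conversely, in any core allocation the coalition of everyone except $w$ receives at least $V(\{w\})$. So $w$ earns at most $V(\{z\})-V(\{w\})=y^+_w$, and she also earns at most $1$.

Finally, the worker-optimal allocation gives every worker her highest core salary, and by Claim 2 the total surplus is $(1-o(1))n$. Averaging over the workers gives the statements about shares. ∎

## 6 Conclusion

On a line of towns, arbitrage through overlapping labor pools equalizes salaries over a definite range. If each firm has of order $m$ candidates, that range covers of order $m^3$ workers. For markets well below this size, the law of one price and the advantage of the short side both hold, as in Hassidim and Romm's model. For markets well above it, both fail.

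Several questions remain open. We have determined $\sigma$ only up to a constant factor, and we have not shown that $m^2\sigma$ converges. Identity (6) uses the fact that the firms of a town are interchangeable, so the proof does not cover the band model in which firm $i$ can hire worker $j$ whenever $|i-j|\le m$. It would also be interesting to replace the road by a planar grid. Resistance grows only logarithmically there, which suggests that the law of one price reaches much further in two dimensions.

## References

Ashlagi, I., Kanoria, Y., and Leshno, J. D. 2017. Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy*, 125.

Burkholder, D. L. 1973. Distribution function inequalities for martingales. *Annals of Probability*, 1.

Caracciolo, S., Sicuro, G., and Sportiello, A. 2026. Spanning trees in the assignment problem: two theorems and two conjectures. arXiv:2608.22308.

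Freidlin, M. I., and Wentzell, A. D. 1984. *Random Perturbations of Dynamical Systems*. Springer.

Frieze, A., and Sorkin, G. B. 2007. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM Journal on Computing*, 36.

Hassidim, A., and Romm, A. 2014. An approximate "law of one price" in random assignment games. arXiv:1404.6103.

Hassidim, A., and Romm, A. 2015. An approximate law of one price in random assignment games. *ACM Conference on Economics and Computation*, 279–280. Full version dated November 2014.

Kanoria, Y., Min, S., and Qian, P. 2021. In which matching markets does the short side enjoy an advantage? *ACM-SIAM Symposium on Discrete Algorithms*.

Kanoria, Y., Saban, D., and Sethuraman, J. 2018. Convergence of the core in assignment markets. *Operations Research*, 66.

Lyons, R., Pemantle, R., and Peres, Y. 1999. Resistance bounds for first-passage percolation and maximum flow. *Journal of Combinatorial Theory, Series A*, 86.

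Lyons, R., and Peres, Y. 2016. *Probability on Trees and Networks*. Cambridge University Press.

Mordant, G. 2026. A central limit theorem for the random assignment problem. arXiv:2608.05123.

Rheingans-Yoo, R. 2024. Large random matching markets with localized preference structures can exhibit large cores. *Games and Economic Behavior*, 144.

Shapley, L. S., and Shubik, M. 1971. The assignment game I: The core. *International Journal of Game Theory*, 1, 111–130.
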